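# Optimal Breakdown Point for Corrupted Gaussian Linear Structural Equation Models under the Backward Selection Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

This study determines how many outliers a Gaussian linear structural equation model (SEM) with unequal error variances can carry before its graph ceases to be identifiable. Each structural equation is replaced, independently with probability $\epsilon$, by an arbitrary random function of the parents. The resulting outlier is passed on to the children and need not lie far from the clean data. The model satisfies the backward selection condition with a ratio $R>1$ between the conditional variances being compared, and its moralized graph has maximum degree $d$. The existing guarantee, based on trimmed regression, needs $\epsilon=O(1/d)$. For every fixed non-integer $R$, we prove that the largest tolerable rate is

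$$\Theta\big(\sqrt{\log d}\;d^{-1/(2\lfloor R\rfloor)}\big).$$

Its exponent is thus a step function of $R$. Above this rate, two well-conditioned models with no common ordering can generate exactly the same distribution. We also prove that, for $p$ nodes and fixed $R$, the ordering can be recovered from $O(d^2\log p)$ samples when $\epsilon\le c/\sqrt d$. From $\epsilon=C\sqrt{\log d/d}$ up to a constant fraction of the breakdown point, the minimax sample size for the ordering is $\exp(\Theta(\epsilon^2d))\log p$. The estimator attaining these bounds is not computationally efficient.

**Keywords:** Bayesian networks, breakdown point, causal ordering, identifiability, minimax lower bound, structural equation model

## 1. Introduction

Gaussian linear SEMs are a basic tool for learning causal structure from observational data. Their graphs are identifiable when the error variances are equal (Peters and Bühlmann, 2014). They remain identifiable for unequal variances under the backward selection condition, which says that a terminal node has a larger conditional variance than its ancestors (Ghoshal and Honorio, 2018; Park, 2020). This condition underlies several high-dimensional algorithms (e.g., Park et al., 2021).

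Park (n.d.) introduced a corrupted version of the model, in which an outlier arises at one node and then enters the equations of its children. Every observation may contain an outlier somewhere, so the relevant quantity is the rate $\epsilon$ per node. That work recovers the graph by $\ell_1$-regularized least trimmed squares. An observation is bad for the regression of a node if it has an outlier on that node or on any child, and fewer than half of the observations may be bad. For a node with $d$ children, this forces $\epsilon=O(1/d)$. Park (n.d.) gives no lower bound, so it is unclear whether the dependence on $d$ belongs to the method or to the problem.

The main objective of this study is to answer that question for arbitrary outliers. Suppose that the backward selection condition holds with ratio $R$, called the margin. Then the rate $1/d$ can be improved polynomially, but for fixed $R$ the dependence on $d$ cannot be removed. The optimal rates are as follows.

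| Margin | $1<R<2$ | $2<R<3$ | $m<R<m+1$ |
|---|---|---|---|
| Breakdown point | $d^{-1/2}\sqrt{\log d}$ | $d^{-1/4}\sqrt{\log d}$ | $d^{-1/(2m)}\sqrt{\log d}$ |

Equivalently, a small fixed outlier rate requires a margin of about $\log d/(2\log(1/\epsilon))$ as $d$ grows. The steps appear because the precisions that different children contribute about a parent stop adding up under corruption. Only precisions within a factor of about $\epsilon^{-2}\log(1/\epsilon)$ of each other can always be pooled.

This study also determines the exponential order of the sample size needed for the ordering. For any fixed margin, a sample size polynomial in $d$ is possible only up to $\epsilon\asymp\sqrt{\log d/d}$.

Three restrictions should be noted. First, Park (n.d.) assumes that outliers are separated from the regression function. Our upper bounds do not need this assumption, and our lower bounds concern the model without it. Second, the finite-sample results concern the ordering, while the parents are shown to be identifiable. Third, at integer $R$ the breakdown point is only located between the two adjacent steps.

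Section 2 gives notation and reviews earlier work, and Section 3 defines the corrupted model. Section 4 presents the algorithm and the main results, and Section 5 discusses open questions. The theorems are proved in the appendices.

## 2. Preliminaries

### 2.1 Gaussian Linear Structural Equation Models

Let $G$ be a directed acyclic graph on $V=\{1,\dots,p\}$. The parents, children and ancestors of $j$ are denoted by $\mathrm{Pa}(j)$, $\mathrm{Ch}(j)$ and $\mathrm{An}(j)$. An *ordering* lists every parent before its children. A set $A\subset V$ is *ancestral* if it contains the parents of its members, and a *sink* of $A$ is a member with no child in $A$. The moralized graph joins each node to its parents, its children and the other parents of its children.

A Gaussian linear SEM $M$ on $G$ is given by

$$X_j=\sum_{k\in \mathrm{Pa}(j)}\beta_{k,j}X_k+\sigma_jZ_j, \tag{1}$$

where the weights $\beta_{k,j}$ are nonzero, $\sigma_j>0$, and the $Z_j$ are independent standard normal variables. For an ancestral set $A$ and $k\in A$, the conditional precision of $X_k$ is

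$$I_k(A):=\frac1{\mathrm{Var}(X_k\mid X_{A\setminus\{k\}})}=\frac1{\sigma_k^2}+\sum_{\ell\in \mathrm{Ch}(k)\cap A}\frac{\beta_{k,\ell}^2}{\sigma_\ell^2}. \tag{2}$$

This quantity increases with $A$.

Throughout, $2\le d<p$. The standard normal density and upper tail are $\phi$ and $\bar\Phi$, the $j$-th unit vector is $e_j$, and $\mathrm{TV}$ is total variation distance. We write $\mu\succeq_\epsilon\nu$ if $\mu\ge(1-\epsilon)\nu$ as measures, and we set

$$\Lambda(\epsilon):=\epsilon^{-2}\log(1/\epsilon),$$

which is decreasing on $(0,1)$.

### 2.2 Model Identifiability and Existing Results

The following is a quantitative form of the backward selection condition.

**Definition 1 (Margin)** *A model has margin $R>1$ if, for every $j\in V$ and $k\in\mathrm{An}(j)$,*

$$\sigma_j^2\,I_k\big(\mathrm{An}(j)\cup\{j\}\big)\ge R .$$

*The class of models on $p$ nodes with margin $R$ and moralized degree at most $d$ is denoted by $\mathcal M_p(d,R)$.*

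By monotonicity of (2), this says that along every true ordering, the conditional variance of the current last node is at least $R$ times that of each of its ancestors. For example, equal error variances and weights of modulus at least $b$ give margin $1+b^2$.

For clean data with equal variances, Gao et al. (2022) give minimax bounds, and Daskalakis et al. (2025) remove the dependence on the condition number. For contaminated data, Cheng et al. (2018) learn Bayesian networks with a known graph when whole observations are corrupted. Loh and Tan (2018) estimate precision matrices under cellwise errors that do not propagate. Shah et al. (2026) show that backward selection based on linear prediction can fail for non-Gaussian errors. To our knowledge, none of the existing work gives a degree-dependent lower bound for propagating outliers.

The closest lower bound is due to Diakonikolas et al. (2026), who study one regression equation with clean Gaussian covariates and contaminated responses. They show that shifts of order $\epsilon$ can be hidden and that tail events remain informative. Both ideas are used here. Clipped scores and the density with exponential tails in Appendix C come from Huber (1964, 1965), and measuring fit by a residual quantile comes from Rousseeuw (1984). The power of an online adversary that alters an $\epsilon$ fraction of many coordinates is a theme of the tampering literature (Austrin et al., 2014).

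## 3. Corrupted Gaussian Linear SEMs

Let $\mathcal P_\epsilon(M)$ be the set of laws $\prod_jK_j(dx_j\mid x_{\mathrm{Pa}(j)})$ whose kernels satisfy

$$K_j(\cdot\mid x_{\mathrm{Pa}(j)})\succeq_\epsilon N\Big(\sum_{k\in\mathrm{Pa}(j)}\beta_{k,j}x_k,\ \sigma_j^2\Big). \tag{3}$$

Thus node $j$ follows (1) with probability $1-\epsilon$, and otherwise follows an arbitrary law depending on its parents. A *sample* consists of $n$ independent observations, each with its own law in $\mathcal P_\epsilon(M)$. This is the model of Park (n.d., Equation 4) with unrestricted outlier distributions.

**Definition 2 (Breakdown Point)** *The pair $(d,R)$ is identifiable at rate $\epsilon$ if, for every $p>d$, any two models $M,M'\in\mathcal M_p(d,R)$ with different graphs satisfy $\mathcal P_\epsilon(M)\cap\mathcal P_\epsilon(M')=\emptyset$. The breakdown point $\epsilon^*(d,R)$ is the supremum of such $\epsilon\in(0,1)$.*

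The following example gives intuition for the lower bound. Let a node $t$ have $W$ weak children $y_i=t/\sqrt W+Z_i$, whose total precision about $t$ is one. Let $y_0$ be a slightly noisy copy of $W^{-1/2}\sum_iy_i$, so that $y_0$ adds no information about $t$.

Now list $y_0$ before the other children. Given $t$, it looks like a strong child with precision nearly one. If the copying noise has exponential tails, conditioning on $y_0$ changes the law of each later $y_i$ only slightly. For $W\gtrsim\Lambda(\epsilon)$, the change can be attributed to outliers. The data are then compatible with a model in which the children have total precision nearly two. Repeating the construction on a tree of depth $m$ gives nearly $m+1$.

## 4. Algorithm and Robust Identifiability

The algorithm replaces the conditional variance by a scale computed from tail probabilities. Let $\psi_c(s)=\max\{-c,\min\{s,c\}\}$. For $j\in A\subset V$, let $\mathcal H_j(A)$ be the set of functions

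$$H(x)=\sum_{\ell=0}^{d}\psi_{c_\ell}(\langle\theta_\ell,x\rangle),\qquad c_\ell\ge0,$$

where $\theta_0,\dots,\theta_d$ have nonnegative $j$-th entries and are supported on a common subset of $A$ of size at most $d+1$. Each $H$ is nondecreasing in $x_j$. For $u>0$, define

$$E_j(H,u)=\{x:\ H(x+ue_j)\le0\ \text{ or }\ H(x-ue_j)\ge0\}.$$

If the equation $H=0$ is viewed as predicting $x_j$ from the other coordinates, this is the event that the prediction misses by at least $u$. With $P_n$ the empirical distribution and $\inf\emptyset=\infty$, set

$$\hat s_j(A)=\inf\Big\{\frac uz:\ u>0,\ 1\le z\le z_{\max},\ P_n(E_j(H,u))\le\tfrac12\bar\Phi(z)\text{ for some }H\in\mathcal H_j(A)\Big\}. \tag{4}$$

> **Algorithm 1: Ordering by Tail Scales**
>
> **Input:** the sample, $d$ and $z_{\max}$.
>
> Set $A=V$. For $r=p,p-1,\dots,1$, choose $\hat\pi_r\in\arg\max_{j\in A}\hat s_j(A)$ and remove it from $A$.
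>
> **Output:** $\hat\pi=(\hat\pi_1,\dots,\hat\pi_p)$.

**Theorem 3 (Recovery of the Ordering and Identifiability)** *For each $\gamma\in(0,1/8]$ there is a constant $C_\gamma$ with the following property. Suppose that an integer $m\ge1$ satisfies*

$$R\ge\frac m{1-4\gamma}\qquad\text{and}\qquad\Lambda(\epsilon)\ge C_\gamma d^{1/m}.$$

*(a) For a choice of $z_{\max}$ depending only on $(\gamma,\epsilon,d)$, and for every $M\in\mathcal M_p(d,R)$, Algorithm 1 returns a true ordering with probability at least $1-\delta$, provided that*

$$n\ge C_\gamma\, e^{C_\gamma\epsilon^2d}\big(d^2\log d+d\log p+\log(1/\delta)\big).$$

*(b) If $M,M'\in\mathcal M_p(d,R)$ and $\mathcal P_\epsilon(M)\cap\mathcal P_\epsilon(M')\ne\emptyset$, then $M$ and $M'$ have the same graph and the same weights.*

The proof is given in Appendix A. The theorem needs no eigenvalue bound, no moment condition and no separation of the outliers.

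### 4.1 Breakdown Point

The next theorem shows that the conditions of Theorem 3 are nearly necessary.

**Theorem 4 (Non-identifiability)** *For each $\gamma\in(0,1)$ there is a constant $C'_\gamma$ with the following property. Suppose that $\epsilon\le1/2$ and that an integer $m\ge1$ satisfies*

$$1<R\le\frac{m+1}{(1+\gamma)^2}\qquad\text{and}\qquad d^{1/m}\ge C'_\gamma\Lambda(\epsilon).$$

*Then for every $p>d$ there are $M_1,M_2\in\mathcal M_p(d,R)$ with no common ordering such that $\mathcal P_\epsilon(M_1)\cap\mathcal P_\epsilon(M_2)\ne\emptyset$. The eigenvalues of their covariance matrices are bounded above and below by positive constants depending only on $m$ and $\gamma$.*

The proof is given in Appendices B and C. Under the common law, every estimator of the ordering fails with probability at least $1/2$ for one of the two models, whatever the sample size.

This last conclusion also holds, in the worst case, for the Gaussian outliers with observation-specific mean functions of Park (n.d.). Indeed, each outlier in our construction has a conditional density, and it can be written as $f_j(X_{\mathrm{Pa}(j)},\Xi_{ij})$ with independent uniform variables $\Xi_{ij}$. Adding $N(0,s^2)$ noise to the outliers changes the law of the sample by an amount that vanishes in total variation as $s\to0$. Conditionally on the $\Xi_{ij}$, the perturbed outliers are Gaussian.

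**Corollary 5 (Optimal Breakdown Point)**

*(a) For every non-integer $R>1$ there are $c_R,C_R>0$ such that, for all $d\ge2$,*

$$c_R\sqrt{\log d}\;d^{-1/(2\lfloor R\rfloor)}\le\epsilon^*(d,R)\le C_R\sqrt{\log d}\;d^{-1/(2\lfloor R\rfloor)}.$$

*(b) Let $R^*(d,\epsilon)$ be the infimum of the margins $R$ for which $(d,R)$ is identifiable at rate $\epsilon$. If $\epsilon\to0$ and $\log d/\log(1/\epsilon)\to\infty$, then*

$$R^*(d,\epsilon)=(1+o(1))\frac{\log d}{2\log(1/\epsilon)}.$$

**Proof** (a) Put $m=\lfloor R\rfloor$, and choose $\gamma$ so small that $R$ satisfies the conditions of both theorems. Let $\epsilon=a\sqrt{\log d}\,d^{-1/(2m)}$.

For small $a$ we have $\epsilon\le d^{-1/(4m)}$. Hence $\Lambda(\epsilon)\ge d^{1/m}/(4ma^2)$, and Theorem 3 applies.

For large $a$ we have $\epsilon\ge d^{-1/2}$. If $\epsilon\le1/2$, then $\Lambda(\epsilon)\le d^{1/m}/(2a^2)$, and Theorem 4 applies. Otherwise $\epsilon^*\le1\le2\epsilon$.

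(b) Apply Theorem 3 with $m=\lceil\log d/\log(\Lambda(\epsilon)/C_\gamma)\rceil$ and Theorem 4 with $m=\lfloor\log d/\log(C_\gamma'\Lambda(\epsilon))\rfloor$. Since $\log\Lambda(\epsilon)\sim2\log(1/\epsilon)$, the claim follows on letting $\gamma\to0$. ∎

### 4.2 Sample Complexity

Let $n^*$ be the smallest sample size at which some estimator returns a true ordering with probability at least $2/3$, uniformly over $\mathcal M_p(d,R)$ and all corruptions at rate $\epsilon$. The exponential factor in Theorem 3 is unavoidable.

**Theorem 6 (Sample Size Lower Bound)** *If $R>1$ and $\epsilon^2d\ge300R$, then*

$$n^*\ge\frac18\exp\Big(\frac{\epsilon^2d}{144R}\Big)\log\Big(1.2\Big\lfloor\frac p{d+1}\Big\rfloor\Big).$$

*This remains true if the covariance eigenvalues are restricted to a suitable interval $[1/C_R,C_R]$.*

The proof is given in Appendix D.

**Corollary 7 (Minimax Sample Size)** *Fix $R>1$ and let $m$ be the largest integer below $R$. There are $c,C>0$, depending only on $R$, such that the following hold.*

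*(a) If $\epsilon\le c/\sqrt d$, then $n^*\le Cd^2\log p$. If $\epsilon\le c\sqrt{\log d/d}$, then $n^*\le Cd^3\log p$.*

*(b) If $\epsilon\ge C\sqrt{\log d/d}$, then $n^*\ge e^{c\epsilon^2d}\log p$. If in addition $\epsilon\le c\sqrt{\log d}\,d^{-1/(2m)}$, then $n^*\le e^{C\epsilon^2d}\log p$.*

**Proof** The upper bounds follow from Theorem 3, whose conditions are checked as in Corollary 5. The lower bound follows from Theorem 6 and the fact that $\log p=O\big(\log d\cdot\log(1.2\lfloor p/(d+1)\rfloor)\big)$. In (b), powers of $d$ are absorbed into the exponential. ∎

Hence the sample size $d^2\log p$ of the clean-data method of Park et al. (2021) suffices for the ordering up to rate $c/\sqrt d$. For $R>2$, there is also a polynomially wide range of rates in which the graph is identifiable but the ordering needs superpolynomially many samples.

## 5. Discussion and Future Works

This study shows that, under the backward selection condition with a fixed non-integer margin and arbitrary outliers, the breakdown point $1/d$ can be improved to $\sqrt{\log d}\,d^{-1/(2\lfloor R\rfloor)}$ and no further. A degree-free guarantee therefore needs a margin of order $\log d$ or additional assumptions. Our examples have unequal error variances, weak edges and outliers that overlap the clean data, so any of these features is a candidate for exclusion.

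Several questions remain. At an integer margin, Theorems 3 and 4 place the exponent of $1/d$ between $1/(2R)$ and $1/(2R-2)$, and its exact value is open. Algorithm 1 optimizes over a nonconvex class, and we do not know whether its rates are attainable in polynomial time. Finally, uniform finite-sample recovery of the parents requires a condition on edge strength, which is not studied here.

## Appendix A. Proof for Theorem 3

Fix $\gamma\in(0,1/8]$, and put $c=\sqrt{2\log(1/\gamma)}$ and $\kappa=2e^{c+3/2}/\gamma$. Choose $z_0\ge1$ such that

$$2\exp\Big(-\frac{1-2\gamma}{1-3\gamma}\cdot\frac{z^2}2\Big)\le\frac14\bar\Phi(z)\qquad\text{for all }z\ge z_0. \tag{5}$$

Set

$$T_0=\frac{z_0^2}{1-3\gamma},\qquad \rho=\Big(\frac{d+1}\gamma\Big)^{1/m},\qquad z_{\max}^2=T_0+\frac{\kappa^2\epsilon^2(d+1)}\gamma .$$

Since $\rho\le(2/\gamma)d^{1/m}$, for large enough $C_\gamma$ the condition $\Lambda(\epsilon)\ge C_\gamma d^{1/m}$ implies

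$$\epsilon\le\gamma^4/4\qquad\text{and}\qquad\max\{\kappa^2\epsilon^2\rho,\ T_0\}\le\tfrac14\log(1/\epsilon). \tag{6}$$

The first lemma describes the range of shifts over which one corrupted equation is almost as informative as a clean one.

**Lemma 8** *If the law of $\xi$ is $\succeq_\epsilon N(0,1)$ and $\kappa\epsilon\le v\le\frac12\sqrt{\log(1/\epsilon)}$, then*

$$\mathbb E\exp\{v\psi_{c+v}(\xi-v)\}\le\exp\{-(1-2\gamma)v^2/2\}.$$

**Proof** Let $b=c+v$ and $Z\sim N(0,1)$. A change of measure gives

$$e^{v^2/2}\,\mathbb Ee^{v\psi_b(Z-v)}=\mathbb Ee^{-v(Z-\psi_b(Z))}=1+2\int_0^\infty(\cosh vx-1)\phi(b+x)\,dx.$$

Since $\phi(b+x)\le e^{-b^2/2}\phi(x)$ and $e^{-b^2/2}\le\gamma e^{-v^2/2}$, the right side is at most

$$1+\gamma e^{-v^2/2}(e^{v^2/2}-1)\le1+\gamma v^2/2.$$

On the outlier component, the integrand $e^{v\psi_b(\xi-v)}$ is at most $e^{vb}$. Therefore

$$e^{v^2/2}\,\mathbb Ee^{v\psi_b(\xi-v)}\le1+\gamma v^2/2+\epsilon\big(e^{cv+3v^2/2}-1\big).$$

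If $v\le1$, convexity bounds the last term by $\epsilon ve^{c+3/2}\le\gamma v^2/2$. If $v>1$, that term is at most

$$\epsilon e^{c^2/2+2v^2}\le\sqrt\epsilon/\gamma\le\gamma/2\le\gamma v^2/2.$$

In both cases the total is at most $1+\gamma v^2\le e^{\gamma v^2}$. ∎

In the next two lemmas, $M\in\mathcal M_p(d,R)$ and $A$ is ancestral.

**Lemma 9** *If $j$ is a sink of $A$, then $P(E_j(H,u))\ge\bar\Phi(u/\sigma_j)$ for all $P\in\mathcal P_\epsilon(M)$, $H\in\mathcal H_j(A)$ and $u>0$.*

**Proof** Fix $x_{A\setminus\{j\}}$ and regard $H$ as a function of $x_j$. If $x_j$ and $x_j'$ both lie outside the event, then $H(x_j'-u)<0<H(x_j+u)$. Monotonicity gives $x_j'-x_j<2u$. So the complement of the event lies in an interval of length $2u$.

The conditional law of $X_j$ given $X_{A\setminus\{j\}}$ is $K_j$. By (3), the event has conditional probability at least $2(1-\epsilon)\bar\Phi(u/\sigma_j)\ge\bar\Phi(u/\sigma_j)$. ∎

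**Lemma 10** *For every $k\in A$ there are $H\in\mathcal H_k(A)$, $u>0$ and $z\in[1,z_{\max}]$ such that $u^2/z^2<R/I_k(A)$ and $P(E_k(H,u))\le\frac14\bar\Phi(z)$ for all $P\in\mathcal P_\epsilon(M)$.*

**Proof** For $\ell\in\{k\}\cup(\mathrm{Ch}(k)\cap A)$, define the standardized residual

$$r_\ell(x)=\pm\Big(x_\ell-\sum_{i\in\mathrm{Pa}(\ell)}\beta_{i,\ell}x_i\Big)\Big/\sigma_\ell,$$

with the sign chosen so that the coefficient $a_\ell$ of $x_k$ is positive. There are at most $d+1$ such residuals, and by (2) we have $\sum_\ell a_\ell^2=I:=I_k(A)$.

The terms with $a_\ell^2<I\rho^{-m}=\gamma I/(d+1)$ sum to at most $\gamma I$. The others lie in one of the $m$ intervals $[I\rho^{-i},I\rho^{-i+1}]$, $1\le i\le m$. Hence there is an index set $\mathcal K$, with smallest and largest coefficients $a_{\min}$ and $a_{\max}$, such that

$$I_{\mathcal K}:=\sum_{\ell\in\mathcal K}a_\ell^2\ge\frac{(1-\gamma)I}m,\qquad a_{\max}^2\le\rho a_{\min}^2,\qquad a_{\min}^2\ge\frac{\gamma I}{d+1}.$$

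Set

$$u=\max\Big\{\frac{\kappa\epsilon}{a_{\min}},\sqrt{\frac{T_0}{I_{\mathcal K}}}\Big\},\qquad v_\ell=ua_\ell,\qquad z^2=(1-3\gamma)u^2I_{\mathcal K}.$$

Then $z_0\le z\le z_{\max}$, and

$$\frac{u^2}{z^2}\le\frac m{(1-3\gamma)(1-\gamma)I}<\frac RI.$$

For $\ell\in\mathcal K$ we have $v_\ell\ge\kappa\epsilon$ and $v_\ell^2\le\max\{\kappa^2\epsilon^2\rho,T_0\}$. By (6), Lemma 8 applies to each $v_\ell$.

Take $H=\sum_{\ell\in\mathcal K}v_\ell\psi_{c+v_\ell}(r_\ell)$. It involves only $k$ and its moralized neighbors in $A$, and $v\psi_b(r)=\psi_{vb}(vr)$. So $H\in\mathcal H_k(A)$. Moreover,

$$\pm H(x\mp ue_k)=\sum_{\ell\in\mathcal K}v_\ell\psi_{c+v_\ell}\big(\pm r_\ell(x)-v_\ell\big).$$

Along a true ordering, the conditional law of $\pm r_\ell(X)$ given all earlier variables is $\succeq_\epsilon N(0,1)$, and earlier residuals are functions of those variables. Markov's inequality and successive conditioning with Lemma 8 give

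$$P(E_k(H,u))\le2\exp\{-(1-2\gamma)u^2I_{\mathcal K}/2\}.$$

By (5), this is at most $\frac14\bar\Phi(z)$. ∎

**Proof of part (a).** We have $\psi_b(s)=(s+b)_+-(s-b)_+-b$. For a fixed support, each event $E_j(H,u)$ is therefore a union of two decision regions of ReLU networks with one hidden layer and $O(d^2)$ parameters.

ReLU networks with $w$ parameters and bounded depth have VC dimension $O(w\log w)$ (Bartlett et al., 2019). There are at most $p^{d+1}$ supports. By Sauer's lemma, the class of all the events has VC dimension $D=O(d^2\log d+d\log p)$.

Let $\bar P$ be the average law of the observations. The VC inequality (Vershynin, 2018, Theorem 8.3.23) and the bounded differences inequality give, with probability at least $1-\delta$,

$$\sup_E|P_n(E)-\bar P(E)|\le C\sqrt{\frac{D+\log(1/\delta)}n}.$$

The symmetrization proof of this bound uses only independence of the observations. Since $\bar\Phi(z_{\max})^{-2}\le Ce^{2z_{\max}^2}$, the right side is at most $\frac14\bar\Phi(z_{\max})$ for the stated $n$. We work on this event.

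Let $A$ be ancestral and let $j$ be a sink of $A$. If $u/z\le\sigma_j$ and $z\le z_{\max}$, Lemma 9 gives $P_n(E_j(H,u))\ge\frac34\bar\Phi(z)$ for every $H$. Hence $\hat s_j(A)\ge\sigma_j$. For any $k\in A$, the triple in Lemma 10 is feasible in (4), so $\hat s_k(A)^2<R/I_k(A)$.

If $k$ is not a sink of $A$, it is an ancestor of some sink $j$ of $A$. By Definition 1 and monotonicity of (2),

$$\hat s_k(A)^2<R/I_k(A)\le\sigma_j^2\le\hat s_j(A)^2.$$

So the algorithm selects a sink. Removing a sink leaves an ancestral set, and induction completes the proof.

**Proof of part (b).** Suppose that $P\in\mathcal P_\epsilon(M)\cap\mathcal P_\epsilon(M')$. Applying (a) with $\delta=1/3$ to a large sample from $P$ shows that $M$ and $M'$ have a common ordering.

Along this ordering, the conditional law of $X_j$ given its predecessors $x$ dominates both $(1-\epsilon)N(\langle\beta,x\rangle,\sigma_j^2)$ and $(1-\epsilon)N(\langle\beta',x\rangle,\sigma_j'^2)$. Here $\beta$ and $\beta'$ are the two weight vectors, padded with zeros. This holds for Lebesgue-almost every $x$, because $P$ dominates $(1-\epsilon)^p$ times a nondegenerate Gaussian law.

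If $\beta\ne\beta'$, we can choose such $x$ with the two means arbitrarily far apart. The conditional law would then have total mass at least $2(1-\epsilon)-o(1)>1$, which is impossible. ∎

## Appendix B. Two Lemmas for the Lower Bounds

The first lemma shows that a gentle tilt of a Gaussian density can be attributed to outliers.

**Lemma 11** *Let $0<\eta<1/3$, and let $h$ be $(\eta/s)$-Lipschitz. The law with density proportional to $\phi((x-\mu)/s)e^{h(x)}$ is $\succeq_{3\eta}N\big(\mu,s^2/(1+\eta)\big)$.*

**Proof** We may assume that $\mu=0$, $s=1$ and $h(0)=0$. The normalizing constant is at most $\mathbb Ee^{\eta|Z|}\le e^{\eta^2/2+\eta}\le e^{3\eta/2}$. The ratio of the two densities is therefore at least

$$e^{-3\eta/2}(1+\eta)^{-1/2}e^{\eta x^2/2-\eta|x|}\ge e^{-5\eta/2}\ge1-3\eta.$$

∎

The second lemma converts an overstatement of precision into two models that both have margin $R$.

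**Definition 12** *Two laws $Q,Q'$ of $(t,y_1,\dots,y_N)$ form an $(\epsilon,R,L)$-pair if the following hold.*

1. *Under $Q$, we have $t\sim N(0,\alpha^2)$, and the law of $y_k$ given $(t,y_{<k})$ is $\succeq_\epsilon N(a_kt,s_k^2)$ with $a_k\ne0$.*
2. *Under $Q'$, the law of $y_k$ given $y_{<k}$ is $\succeq_\epsilon N(\sum_{l<k}b_{kl}y_l,\tilde s_k^2)$, and the law of $t$ given $y$ is $N(\langle b,y\rangle,\tau^2)$.*
3. *$\tau^2\sum_ka_k^2/s_k^2\ge R$.*
4. *The variances $\alpha^2,s_k^2,\tilde s_k^2,\tau^2$ lie in $[1/L,L]$, and $\sum_k a_k^2+\sum_{k,l} b_{kl}^2+\|b\|^2\le L^2$.*

**Lemma 13** *Given such a pair, there are models $M_1,M_2\in\mathcal M_{2N+5}(2N+4,R)$ with no common ordering, and laws $P_i\in\mathcal P_\epsilon(M_i)$, such that*

$$\mathrm{TV}(P_1,P_2)\le2\,\mathrm{TV}(Q,Q').$$

*The covariance eigenvalues of both models are bounded above and below by positive constants depending only on $R$ and $L$.*

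**Proof** *Step 1: the laws.* Take independent vectors $(t_1,y^1)$ and $(t_2,y^2)$, and independent standard normal variables $g_0,g_1,g_2$. For $i\in\{1,2\}$ write $i'=3-i$. Under $P_i$, let $(t_i,y^i)\sim Q$ and $(t_{i'},y^{i'})\sim Q'$. Put $y=(y^1,y^2)\in\mathbb R^{2N}$.

Let $\lambda^2=2RL^2$, and let $J$ be the least integer with $J/2-1-L\ge\lambda^2$. Let $\Gamma$ be the $2N\times2N$ lower shift matrix. Let $D$ be a unit lower triangular matrix within $2^{-J-1}$ of $(I-\Gamma/2)^J$ in operator norm, to be fixed in Step 2. The observed variables are

$$S_i=\lambda^3g_i,\qquad T_i=\lambda S_i+t_i,\qquad Y=\lambda D^{-1}y,\qquad U=JY_{2N}+\lambda(g_1+g_2)+g_0/\lambda.$$

This linear map is the same for $P_1$ and $P_2$, which gives the total variation bound.

*Step 2: the models.* For $M_i$, list the nodes as

$$S_i,\ T_i,\ Y_1,\dots,Y_{2N},\ U,\ S_{i'},\ T_{i'}.$$

Under $P_i$, the five nodes outside $Y$ have exactly Gaussian laws given their predecessors. With $\omega=\lambda^4/(\lambda^2+\lambda^{-2})\ge\lambda^2/2$, these laws are as follows.

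| Node | Conditional mean | Variance |
|---|---|---|
| $S_i$ | $0$ | $\lambda^6$ |
| $T_i$ | $\lambda S_i$ | $\alpha^2$ |
| $U$ | $JY_{2N}+\lambda^{-2}S_i$ | $\lambda^2+\lambda^{-2}$ |
| $S_{i'}$ | $\omega(U-JY_{2N}-\lambda^{-2}S_i)$ | $\omega$ |
| $T_{i'}$ | $\lambda S_{i'}+\langle b,y^{i'}\rangle$ | $\tau^2$ |

Here $y^{i'}$ is a linear function of $Y$.

Let $F_i$ be the strictly lower triangular matrix with entries $b_{kl}$ in diagonal block $i'$ and zeros elsewhere. Let $a^i$ equal $(a_k)$ in block $i$ and zero in block $i'$. The equations of $M_i$ for $Y$ are

$$(I-F_i)DY=\lambda a^i(T_i-\lambda S_i)+\text{errors},$$

with error variances $\lambda^2s_k^2$ in block $i$ and $\lambda^2\tilde s_k^2$ in block $i'$. By Definition 12, the conditional law of each $Y_k$ under $P_i$ is $\succeq_\epsilon$ its Gaussian law in $M_i$.

For $l<k$, the weight of $Y_l$ in the equation for $Y_k$ is $-[(I-F_i)D]_{kl}$. This is a nonconstant affine function of the free entries of $D$. We can therefore choose $D$ so that all these weights are nonzero for both $i$.

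With this choice, the parents of $Y_k$ include $Y_{<k}$, and in block $i$ they also include $S_i$ and $T_i$. So every conditional law under $P_i$ depends on the parents only, and $P_i\in\mathcal P_\epsilon(M_i)$.

The weight of $Y_{k-1}$ in the equation for $Y_k$ has modulus at least $J/2-1-L\ge\lambda^2$. The list from $Y_1$ onward is a directed path, and $T_i$ is a parent of every node in block $i$. Hence $T_i$ is an ancestor of $T_{i'}$ in $M_i$, so the two models have no common ordering.

*Step 3: the margin.* Write $k^+$ for the successor of node $k$ in the list. The choices of $\lambda$ and $J$ give three facts.

- Every error variance is at least $1/L$.
- Every node strictly between $T_i$ and $T_{i'}$ has error variance at least $RL$.
- Every $k\notin\{T_i,T_{i'}\}$ satisfies $\beta_{k,k^+}^2/\sigma_{k^+}^2\ge RL$.

Let $k\in\mathrm{An}(j)$ and $A=\mathrm{An}(j)\cup\{j\}$. There are three cases.

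Suppose that $k\ne T_i$. Then $k^+\in A$. For $k=S_i$, this holds because every other child of $S_i$ is a descendant of $T_i$. For later $k$, it follows from the directed path. Hence $\sigma_j^2I_k(A)\ge L^{-1}RL=R$.

If $k=T_i$ and $j\ne T_{i'}$, then $\sigma_j^2I_k(A)\ge RL/\alpha^2\ge R$.

If $k=T_i$ and $j=T_{i'}$, then $A$ contains all nodes, and $\sigma_j^2I_k(A)\ge\tau^2\sum_la_l^2/s_l^2\ge R$.

*Step 4: the eigenvalues.* The clean law of $M_i$ is obtained from Step 1 by replacing $Q$ and $Q'$ with the two Gaussian SEMs appearing in Definition 12.

The singular values of $(I-\Gamma/2)^J$ lie in $[2^{-J},(3/2)^J]$. So the map in Step 1 and its inverse have norms bounded in terms of $R$ and $L$.

Each of the two Gaussian SEMs has error variances in $[1/L,L]$ and a strictly triangular weight matrix $F$ with Frobenius norm $\|F\|_{\mathrm F}\le L$. Since $\det(I-F)=1$ and $\operatorname{tr}F=0$, the singular values $\mu_l$ of $I-F$ satisfy

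$$\sum_l(\mu_l^2-1-\log\mu_l^2)=\|F\|_{\mathrm F}^2\le L^2.$$

Every term is nonnegative, so each $\mu_l$ is bounded above and below in terms of $L$. ∎

Adding isolated nodes with unit variance preserves all the conclusions of Lemma 13.

## Appendix C. Proof for Theorem 4

We construct a pair with $Q=Q'$.

*Step 1: the copying noise.* Put $\eta=\epsilon/4$ and $k_0=\sqrt{2\log(1/\eta)}\ge1$. Let $\varrho$ be Huber's loss, equal to $x^2/2$ for $|x|\le k_0$ and to $k_0|x|-k_0^2/2$ otherwise. Let $g$ be the density proportional to $\exp\{-\varrho(x/\sqrt\gamma)\}$.

We have $\varrho(x)\le x^2/2$ and

$$\int e^{-\varrho}\le\sqrt{2\pi}+\frac2{k_0}e^{-k_0^2/2}\le\sqrt{2\pi}(1+\eta).$$

Therefore

$$g\succeq_\eta N(0,\gamma),\qquad\text{and}\qquad\log g\text{ is }(k_0/\sqrt\gamma)\text{-Lipschitz}. \tag{7}$$

*Step 2: the tree.* Let $W$ be the least integer with

$$\sqrt W\ge1+\frac{k_0(1+1/\gamma)}{\eta\sqrt\gamma}. \tag{8}$$

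Then $W\ge2$. Since $\epsilon\le1/2$, we also have $8W\le C_\gamma'\Lambda(\epsilon)$ for a suitable $C'_\gamma$.

Consider the complete $W$-ary tree of depth $m$, which has $N\le2W^m$ vertices. List them in preorder, so that each vertex is immediately followed by its subtree. Let $n_v$ be the number of leaves at or below $v$, and set $a_v=(n_v/W^m)^{1/2}$. Each level contributes one to $\sum_va_v^2$, so

$$\sum_va_v^2=m+1. \tag{9}$$

Let $t\sim N(0,1/\gamma)$. For a leaf $i$, let $y_i=W^{-m/2}t+Z_i$. For any vertex $v$, put

$$\bar y_v=n_v^{-1/2}\sum_{\text{leaves }i\text{ at or below }v}y_i.$$

For an internal vertex $v$, let $y_v=\bar y_v+\zeta_v$ with $\zeta_v\sim g$. The variable $t$, the standard normal variables $Z_i$ and the $\zeta_v$ are all independent. Let $Q=Q'$ be the law of $(t,(y_v)_v)$.

*Step 3: the conditional laws.* Fix $v$, and let $\mathcal L$ be the set of leaves preceding it. We treat two cases together: conditioning on $(t,y_{\mathcal L})$, and conditioning on $y_{\mathcal L}$ alone. Let $\hat t$ and $\nu$ be the conditional mean and variance of $t$. In the first case, $\hat t=t$ and $\nu=0$. In the second,

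$$\nu=\big(\gamma+|\mathcal L|W^{-m}\big)^{-1}\le1/\gamma,\qquad \hat t=\nu W^{-m/2}\sum_{i\in\mathcal L}y_i.$$

In both cases, the remaining leaves are conditionally Gaussian, with means $W^{-m/2}\hat t$ and covariance $I+\nu W^{-m}\mathbf 1\mathbf 1^{\top}$. Thus $\bar y_v\sim N(a_v\hat t,s^2)$, where $s^2=1+\nu a_v^2\ge1$.

For each vertex $u$ strictly above $v$, this covariance gives

$$0\le\mathrm{Cov}(\bar y_u,\bar y_v)\le(1+1/\gamma)\sqrt{n_v/n_u}.$$

Write $\bar y_u=c_u\bar y_v+\chi_u$, where $c_u=\mathrm{Cov}(\bar y_u,\bar y_v)/s^2$. The vector $(\chi_u)_u$ is then conditionally independent of $\bar y_v$. Summing over the levels above $v$ gives

$$\sum_uc_u\le\frac{1+1/\gamma}{s(\sqrt W-1)}. \tag{10}$$

Now condition also on the internal vertices preceding $v$. Each of them either lies above $v$ or has all its leaves in $\mathcal L$. Those of the second kind are functions of $y_{\mathcal L}$ plus independent noise, so they do not change the law of $\bar y_v$. Conditioning on those of the first kind makes the density of $\bar y_v$ proportional to

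$$\phi\Big(\frac{x-a_v\hat t}s\Big)e^{h(x)},\qquad e^{h(x)}=\mathbb E_\chi\prod_{u\text{ above }v}g(y_u-c_ux-\chi_u).$$

By (7), (8) and (10), the logarithm of the product is $(\eta/s)$-Lipschitz in $x$ for every $\chi$. Hence $h$ is $(\eta/s)$-Lipschitz as well, and Lemma 11 applies.

If $v$ is internal, we further convolve with $g$ and use (7). Since $(1-3\eta)(1-\eta)\ge1-\epsilon$, the conditional law of $y_v$ is in all cases

$$\succeq_\epsilon N\Big(a_v\hat t,\ \frac{1+\nu a_v^2}{1+\eta}+\gamma\mathbf 1\{v\text{ internal}\}\Big). \tag{11}$$

*Step 4: verification of Definition 12.* The first case of (11) gives condition 1, with $s_v^2\le1+\gamma$. The second case gives the first part of condition 2.

The internal variables are independent of $t$ given the leaves. Therefore, exactly,

$$t\mid y\sim N\big(\tau^2\bar y_{\rm root},\tau^2\big),\qquad\tau^2=\frac1{1+\gamma}.$$

By (9),

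$$\tau^2\sum_v\frac{a_v^2}{s_v^2}\ge\frac{m+1}{(1+\gamma)^2}\ge R,$$

which is condition 3.

All variances lie in $[1/2,2+1/\gamma]$. In the second case, the coefficient vector of $\hat t$ has norm at most $1/\gamma$. The squared coefficients therefore sum to at most $(m+1)(1+\gamma^{-2})+1$. So condition 4 holds with $L$ depending only on $m$ and $\gamma$.

Lemma 13 now gives two models with $P_1=P_2$. Their moralized degree is at most

$$2N+4\le8W^m\le(8W)^m\le d.$$

Adding isolated nodes completes the proof. ∎

## Appendix D. Proof for Theorem 6

The assumption implies $d\ge300$, so $N=\lfloor(d-4)/2\rfloor\ge d/4$. Put $a^2=2R/N$ and $\eta=\epsilon/3$. Let $t,\zeta,Z_1,\dots,Z_N$ be independent standard normal variables, and set

$$y_k=a(t+\zeta)+Z_k.$$

Let $Q'$ be the law of $(t,y)$, and let $Q$ be its law conditional on $|a\zeta|\le\eta$.

Under $Q$, we still have $t\sim N(0,1)$. Given $(\zeta,t,y_{<k})$, the density of $y_k$ is proportional to $\phi(x-at)e^{a\zeta x}$. By Lemma 11, its law is $\succeq_\epsilon N(at,1/(1+\eta))$. Averaging over $\zeta$ preserves this bound, which gives condition 1 of Definition 12.

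The law $Q'$ is Gaussian, so condition 2 holds. Explicitly, let $\nu_k=\mathrm{Var}(t+\zeta\mid y_{<k})\le2$ for $1\le k\le N+1$. Then $b_{kl}=\nu_ka^2$ and $\tilde s_k^2=1+a^2\nu_k$. Each entry of $b$ equals $a\nu_{N+1}/2$, and $\tau^2=1/2+\nu_{N+1}/4$.

Condition 3 follows from $\tau^2Na^2\ge R$. The formulas above give condition 4 with $L$ depending only on $R$. Finally,

$$\mathrm{TV}(Q,Q')\le\Pr(|\zeta|>\eta/a)\le2\exp\{-\epsilon^2N/(36R)\}.$$

Lemma 13 therefore gives two models on at most $d+1$ nodes, with no common ordering, whose corrupted laws satisfy

$$\mathrm{TV}(P_1,P_2)\le\Delta:=4\exp\{-\epsilon^2d/(144R)\}\le1/2.$$

Place $q=\lfloor p/(d+1)\rfloor$ disjoint, independent blocks on $V$, and leave the other nodes isolated. In each block, choose $(M_1,P_1)$ or $(M_2,P_2)$ independently and uniformly. Every resulting model belongs to $\mathcal M_p(d,R)$.

A true ordering determines the choice in every block. In one block, the best test succeeds with probability

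$$\tfrac12+\tfrac12\mathrm{TV}(P_1^{\otimes n},P_2^{\otimes n})\le1-\tfrac12(1-\Delta)^n.$$

The posterior factorizes over the blocks, and $1-\Delta\ge e^{-2\Delta}$. Hence any estimator of the ordering succeeds with average probability at most

$$\big(1-\tfrac12(1-\Delta)^n\big)^q\le\exp\big(-\tfrac q2e^{-2n\Delta}\big).$$

For this to be at least $2/3$, we need $qe^{-2n\Delta}\le2\log(3/2)<1/1.2$. This gives $n\ge\log(1.2q)/(2\Delta)$, as claimed. ∎
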